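# GLOBAL DYNAMICS OF TREE TRAFFIC NETWORKS WITH CAPACITY DROP AND PRIORITY JUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies discrete-time traffic networks with constant inflows and turning rates, fixed-priority junctions and no undirected cycles. The demand and supply functions are continuous and satisfy a Courant-Friedrichs-Lewy (CFL) condition. They need not be monotone, so capacity drop of any shape is allowed. We prove that every recurrent solution is an equilibrium. If the functions are semi-algebraic, the CFL condition is strict and the equilibria satisfy a generic nondegeneracy condition, then every solution converges. An uncongested equilibrium, with spare supply and positive demand slopes, is globally exponentially stable if and only if it is the only equilibrium, and this is decided by one scalar equation per cell. Examples show that oscillations can occur if the network has an undirected cycle or a demand-proportional merge.

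**Keywords:** traffic networks, capacity drop, non-monotone systems, global stability.

## 1. Introduction

This paper has three aims, all for tree networks with priority junctions and constant inflows:

- to establish a minimum principle that needs no monotonicity of demand or supply;
- to determine the long-time behavior of the network at any load;
- to give necessary and sufficient conditions for Global Exponential Stability (GES) of the uncongested equilibrium.

The starting point is the work of Karafyllis and Papageorgiou [11]. They derived sufficient conditions for GES in networks whose demand functions may decrease at high density, which models capacity drop [13]. In their Example 4.5, computations indicate that GES is lost exactly when congested equilibria appear. They expected that easily checked conditions would in general be conservative, and they proposed freeways with ramps for further study. Their later work with Kontorinaki [10,12] concerns stabilization by feedback. The example raises a basic question: can capacity drop sustain congestion through an oscillation, or only through an equilibrium?

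The convergence results known to us for wide classes of networks assume non-decreasing demand. Gomes et al. [6] proved that all solutions of the freeway Cell Transmission Model converge. Monotone networks are treated in [15], and networks with only merging junctions in [3]. Global stability of free flow on polytrees with first-in-first-out (FIFO) junctions is due to Coogan and Arcak [4]; see also [16, Section 10.40]. With capacity drop, the influence of a cell on its successor changes sign. The comparison arguments of these papers, and results for tridiagonal systems such as [17], then cease to apply. In the other direction, Jin [8] analyzed persistent oscillations in diverge-merge networks and attributed them to information traveling around a cycle.

Section 2 presents the model and the minimum principle. The model contains the freeways of [11] with constant data, including those with ramps. It also contains every tree built from the merges and diverges of [5] with constant turning rates and positive priorities. The standing assumptions are a CFL condition (H1) and the absence of undirected cycles (H2).

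Section 3 proves that every recurrent solution is an equilibrium (Theorem 3.1). Hence there are no periodic or quasi-periodic oscillations, and every solution spends almost all of its time near the equilibria. For semi-algebraic data with a strict CFL condition and nondegenerate equilibria, every solution converges (Theorem 3.3). Under natural positivity assumptions, strictness and nondegeneracy hold for almost every scaling down of the data (Proposition 3.4).

Section 4 gives an exact cell-by-cell test for GES of an uncongested equilibrium with spare supply and positive demand slopes (Theorem 4.1). It confirms the threshold observed in [11]. We also show that the phenomenon does not extend to the general model of [11]. When two roads merge in proportion to their demands, a periodic solution can exist although the uncongested equilibrium is unique (Example 4.5).

**Notation.**

* $\Re_+:=[0,+\infty)$. "Increasing" means strictly increasing.
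* A solution $x(t)$ is *recurrent* if $x(T_k)\to x(0)$ for some sequence $T_k\to+\infty$.
* An equilibrium $x^*$ is *GES* if there are $M,\sigma>0$ such that $|x(t)-x^*|\le M\exp(-\sigma t)|x(0)-x^*|$ for all solutions and all $t\ge0$.
* For semi-algebraic sets, functions and dimension we refer to [2]. Piecewise polynomial functions with finitely many pieces are semi-algebraic.

## 2. A Minimum Principle for Traffic Networks

The network consists of $n$ cells and finitely many junctions. Cell $i$ holds $x_i\in[0,a_i]$ vehicles, and $S:=[0,a_1]\times\dots\times[0,a_n]$. Its demand function $f_i$ and supply function $g_i$ satisfy the following CFL condition.

**(H1)** *The functions $f_i,g_i:[0,a_i]\to\Re_+$ are continuous, with $f_i(0)=g_i(a_i)=0$. The functions $s-f_i(s)$ and $s+g_i(s)$ are non-decreasing, and at least one of the two is increasing.*

Every cell has its *entrance* at one junction. Every junction has finitely many *approaches*, through which vehicles reach it. An approach $e$ has a priority $\alpha_e>0$ and an external inflow $v_e\ge0$. It also has turning rates $\beta_{e,j}\ge0$ towards the cells $j$ entered at its junction, with $\sum_j\beta_{e,j}\le1$; the remainder leaves the network. We say that $e$ *uses* entrance $j$ if $\beta_{e,j}>0$.

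An approach is either *external* or fed by exactly one cell. Let $E_i$ be the set of approaches fed by cell $i$. Each $e\in E_i$ receives a fraction $p_e>0$ of the demand of the cell. The fraction $Q_i:=1-\sum_{e\in E_i}p_e\ge0$ leaves the network freely. The *offers* of the approaches and entrances are

$$c_e:=v_e\ \ (e\text{ external}),\qquad c_e:=v_e+p_ef_i(x_i)\ \ (e\in E_i),\qquad c_j:=g_j(x_j). \tag{2.1}$$

The flows must satisfy

$$0\le\varphi_e\le c_e,\qquad \varphi_j:=\sum_e\beta_{e,j}\varphi_e\le c_j. \tag{2.2}$$

We also write $F_j:=\varphi_j$ for the inflow of cell $j$. An approach or entrance is *tight* if its flow equals its offer. The *level* of an approach $e$ is $\varphi_e/\alpha_e$.

**Definition 2.1:** *A bottleneck of an approach $e$ is either $e$ itself, if $e$ is tight, or a tight entrance used by $e$, no user of which has a higher level than $e$.*

The junction rule requires every approach to have a bottleneck. This is weighted max-min fairness [1], as used for traffic junctions in [18]. The next lemma is standard.

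**Lemma 2.2:** *Exactly one flow vector satisfies (2.2) and gives every approach a bottleneck. It depends continuously on the offers.*

**Proof:** Raise all levels from zero at the same rate. Freeze an approach as soon as it, or an entrance that it uses, becomes tight. This gives existence.

Suppose that $\varphi\ne\varphi'$ are two solutions. Among the approaches where they differ, choose $e$ minimizing $\min(\varphi_e,\varphi'_e)/\alpha_e$, say with $\varphi_e<\varphi'_e$. A bottleneck of $e$ for $\varphi$ must be an entrance $j$. By the choice of $e$, every user $k$ of $j$ has $\varphi'_k\ge\varphi_k$. Thus $\varphi'_j>\varphi_j=c_j$, a contradiction. Continuity follows because the solution map is locally bounded and has a closed graph. ◁

As in [11], the flow of an approach is divided proportionally between its on-ramp and its cell. Put $\theta_e(r):=p_er/(v_e+p_er)$ if $v_e>0$, and $\theta_e:\equiv1$ if $v_e=0$. The system is

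$$x_i^+=\Phi_i(x):=x_i+F_i(x)-q_i(x),\qquad q_i(x):=Q_if_i(x_i)+\sum_{e\in E_i}\theta_e(f_i(x_i))\varphi_e(x). \tag{2.3}$$

By (H1), $q_i\le f_i(x_i)\le x_i$ and $F_i\le g_i(x_i)\le a_i-x_i$. Hence $\Phi$ maps $S$ continuously into $S$.

The *ports* of cell $i$ are its entrance and the approaches in $E_i$. The *graph* of the network has the cells and junctions as vertices. Each port is an edge joining its cell to its junction.

**(H2)** *The graph is a forest, i.e., it has no undirected cycles and no parallel edges.*

Assumptions (H1) and (H2) hold throughout, except where an example says otherwise. By (H2), we can number the cells so that $i<j$ whenever an approach in $E_i$ uses entrance $j$.

**Remark 2.3:** Consider model (3.11) of [11] with constant $d$, no directed cycle and at most one predecessor $i$ for each cell $j$. Give each cell $j$ its own junction with a single approach $e$, and set $v_e=v_j$, $\beta_{e,j}=1$, $g_j(s)=a_j-s$, and $p_e=p_{i,j}$ if $j$ has a predecessor. Then (2.3) is that model, and (H1) holds when each $f_i$ is continuous with $s-f_i(s)$ increasing. A junction with two approaches and one entrance gives the priority merge of [5]. A junction with one approach and several entrances gives the FIFO diverge.

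Let $K\subseteq S$ be non-empty and compact. In the rest of this section, minima of flows and offers are taken over $K$.

**Definition 2.4:** *An approach or entrance is varying if its flow is not constant on $K$. For a junction $J$ with a varying approach, let $\lambda_J$ be the least level attained on $K$ by its varying approaches. Suppose that a varying approach $e$ of $J$ has level $\lambda_J$ at a point of $K$. Each bottleneck of $e$ at that point is called critical (for $e$). A cell is decisive if all of its varying ports are critical.*

**Lemma 2.5:** *Let $b$ be critical for $e$. Then $b$ is a varying port and $\min c_b=\min\varphi_b$. Moreover, for $y\in K$, we have $c_b(y)=\min\varphi_b$ if and only if, at $y$, the approach $e$ has level $\lambda_J$ and $b$ is a bottleneck of $e$.*

**Proof:** Let $y^0\in K$ be any point at which $e$ has level $\lambda_J$ and bottleneck $b$.

Suppose that $b=e$. Then $c_e(y)\ge\varphi_e(y)\ge\varphi_e(y^0)=c_e(y^0)$ for all $y\in K$. If $e$ were external, these inequalities would make $\varphi_e$ constant. All assertions follow.

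Suppose that $b$ is an entrance. Each user of $b$ has level at most $\lambda_J$ at $y^0$. Whether it is varying or not, it therefore carries its minimal flow there. Consequently

$$c_b(y)\ge\varphi_b(y)\ge\varphi_b(y^0)=c_b(y^0)\quad\text{for all }y\in K.$$

The second inequality is an equality only if all users of $b$ have the same flows at $y$ as at $y^0$. Since $e$ is a varying user, all assertions follow again. ◁

The next theorem is the minimum principle.

**Theorem 2.6:** *If some approach is varying, then there is a non-empty set $C$ of cells such that:*

*(i) every cell in $C$ is decisive and has a varying port;*

*(ii) if one critical port of a junction belongs to a cell in $C$, then all of its critical ports do.*

**Proof:** Consider the forest formed by the varying ports and their endpoints. It is non-empty by Lemma 2.5. Each of its junctions has a varying approach, and therefore a critical port. Contract all critical ports. The result is again a forest, whose edges are the non-critical varying ports. Orient each of these edges from its cell towards its junction.

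A finite oriented forest has a vertex with no outgoing edge. Let $C$ be the set of cells contracted into that vertex. It is non-empty, since every junction was contracted together with a cell. Properties (i) and (ii) hold by construction. ◁

A decisive cell obeys scalar estimates. For a cell $i$, let $G:=g_i$ if its entrance is varying, and let $G$ be the constant value of $F_i$ otherwise. Define

$$\psi(r):=Q_ir+\sum_{e\in E_i\text{ varying}}p_er+\sum_{e\in E_i\text{ not varying}}\min\big(p_er,\theta_e(r)\varphi_e\big),\qquad \Psi:=\psi\circ f_i. \tag{2.4}$$

The function $\psi$ is concave and non-decreasing, with $0\le\psi(r)\le r$. Hence it is 1-Lipschitz. By (H1), the functions

$$h_-(s):=s-\Psi(s),\qquad h_+(s):=s+G(s)$$

are non-decreasing. Moreover, $h_-$ is increasing if $s-f_i(s)$ is, and $h_+$ is increasing if $s+g_i(s)$ is.

Let $X:=\{y_i:y\in K\}$. Let $\mu_G,\mu_\Psi$ be the minima of $G,\Psi$ on $X$, and let $M_G,M_\Psi\subseteq X$ be the sets of minimizers. Put $\Delta:=\mu_G-\mu_\Psi$.

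**Lemma 2.7:** *Let cell $i$ be decisive and let $y\in K$. Then*

$$\mu_G\le F_i(y)\le G(y_i),\qquad \mu_\Psi\le q_i(y)\le\Psi(y_i). \tag{2.5}$$

*If all varying approaches in $E_i$ are tight at $y$, then $q_i(y)=\Psi(y_i)$. If $q_i(y)=\mu_\Psi$, then all approaches in $E_i$ carry their minimal flows at $y$. Finally,*

$$\Phi_i(y)-s\ge h_-(y_i)-h_-(s)+\Delta\quad\text{for }s\in M_\Psi, \tag{2.6}$$

$$\Phi_i(y)-s\le h_+(y_i)-h_+(s)+\Delta\quad\text{for }s\in M_G. \tag{2.7}$$

**Proof:** The upper bounds and the assertion on tight approaches follow from (2.2)–(2.4). The lower bound on $F_i$ follows from Lemma 2.5.

Let $m:=\min_Xf_i$ and $r:=f_i(y_i)$, so that $\mu_\Psi=\psi(m)$. We compare $q_i(y)$ with $\psi(m)$ term by term. Only the varying approaches need attention. For these, Lemma 2.5 gives $\min\varphi_e=v_e+p_em$, so

$$\theta_e(r)\varphi_e(y)\ge\theta_e(r)(v_e+p_em)\ge p_em.$$

If $\theta_e(r)>0$, equality forces $\varphi_e(y)$ to be minimal. If $\theta_e(r)=0$, then $r=m=0$ and $\varphi_e(y)\le v_e$, so it is minimal as well.

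By (2.5), $h_-(y_i)+\mu_G\le\Phi_i(y)\le h_+(y_i)-\mu_\Psi$. These inequalities give (2.6) and (2.7). ◁

## 3. Recurrence and Convergence Results for Tree Networks

Inequalities (2.6) and (2.7) provide a value that a decisive cell can cross in only one direction. This leads to the main result, in which the inflows are arbitrary.

**Theorem 3.1:** *Under (H1) and (H2), every recurrent solution of (2.3) is constant.*

**Proof:** Let $x(T_k)\to x(0)$ with $T_k\to+\infty$. By continuity, every tail of the solution is recurrent and is dense in the whole orbit. In particular, the infimum and supremum of each $x_i$ are the same on all tails. After passing to a tail, we may therefore assume:

**(A)** Each of the numbers $\inf_tx_i(t)$, $\sup_tx_i(t)$, $i=1,\dots,n$, is attained either never or infinitely often.

Suppose that the flow of some approach is not constant along the solution. Let $K_k:=\{x(0),\dots,x(T_k)\}$. For large $k$, the ports varying on $K_k$ are exactly those whose flows are not constant along the solution. The functions $G,\Psi$ of each cell are then independent of $k$. By Theorem 2.6, after passing to a subsequence, one cell $i$ is decisive and has a varying port on every $K_k$. By Lemma 2.5 the offer of this port is not constant, so $x_i(t)$ is not constant.

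For each $k$, at least one of the following holds on $K_k$:

- $\Delta>0$, or $\Delta=0$ and $h_-$ is increasing;
- $\Delta<0$, or $\Delta=0$ and $h_+$ is increasing.

Suppose that the first alternative holds for infinitely many $k$, and keep only these $k$. By (2.6), for all $y\in K_k$ and all $s$ in the corresponding set $M_\Psi$,

$$y_i\ge s\ \Rightarrow\ \Phi_i(y)\ge s,\qquad y_i>s\ \Rightarrow\ \Phi_i(y)>s. \tag{3.1}$$

Choose such a minimizer $s_k$. Since $x_i$ takes the value $s_k$ at some time in $[0,T_k]$, (3.1) gives

$$x_i(0)\le s_k\le x_i(T_k).$$

Hence $s_k\to x_i(0)$. For fixed $t$ and large $k$ we have $\Psi(s_k)\le\Psi(x_i(t))$. It follows that $x_i(0)$ minimizes $\Psi$ along the entire solution.

Thus (3.1) holds along the entire solution with $s=x_i(0)$. So $x_i(0)$ is the infimum of $x_i$, and once $x_i$ leaves this value it never returns to it. Since $x_i$ is not constant, this contradicts (A).

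If the second alternative holds for infinitely many $k$, we use (2.7) and $M_G$. The same argument, with the order reversed, shows that $x_i(0)$ is the supremum of $x_i$ and is attained only finitely often. This also contradicts (A).

Hence all approach flows are constant along the solution. With $K$ the closure of the orbit, each cell satisfies $x_i(t+1)=h_-(x_i(t))+F_i$, where $F_i$ is constant. Since $h_-$ is non-decreasing, the sequence $x_i(t)$ is monotone. Being recurrent, it is constant. ◁

**Corollary 3.2:** *Let $\mathcal E$ be the set of equilibria. Every non-empty closed set $A\subseteq S$ with $\Phi(A)\subseteq A$ meets $\mathcal E$. Moreover,*

$$\lim_{T\to+\infty}\ \sup_{x(0)\in S}\ \frac1T\sum_{t=0}^{T-1}\operatorname{dist}(x(t),\mathcal E)=0. \tag{3.2}$$

**Proof:** By Birkhoff's recurrence theorem, $A$ contains a recurrent point. If (3.2) failed, a weak limit of empirical measures of longer and longer orbit segments would be an invariant probability measure not concentrated on $\mathcal E$. By Poincaré's recurrence theorem, almost every point for this measure is recurrent. This contradicts Theorem 3.1. ◁

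An orbit could still make increasingly rare excursions away from the equilibria. The next theorem excludes this under the following assumption.

**(N)** *There are finitely many equilibria, and at each of them every approach has exactly one bottleneck.*

**Theorem 3.3:** *Assume (H1), (H2) and (N). Suppose that all $f_i,g_i$ are semi-algebraic and that all the functions $s-f_i(s)$ and $s+g_i(s)$ are increasing. Then every solution of (2.3) converges to an equilibrium.*

**Proof:** Let $K$ be the $\omega$-limit set of a solution. Then $\Phi(K)=K$, and $K$ is internally chain transitive [7, Lemma 2.1]. This means that for every $\varepsilon>0$, any point of $K$ can be joined to any other by a finite sequence in $K$ with $|y^{k+1}-\Phi(y^k)|<\varepsilon$. We use the following consequence.

**(P)** Let $A\subseteq K$ be non-empty and closed, with $\Phi(A)\subseteq A$. If some $\Phi^N(A)$, $N\ge1$, lies in the interior of $A$ relative to $K$, then $A=K$.

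Indeed, for small $\varepsilon$, a chain starting in $A$ is in $A$ every $N$ steps and stays arbitrarily close to $A$ in between.

*Step 1: A decisive cell $i$ has $\mu_G=\mu_\Psi=:\mu$. For each $s\in M_G\cup M_\Psi$ there is an equilibrium $z\in K$ with $z_i=s$, at which all ports of $i$ carry their minimal flows.*

Suppose that $\Delta\ge0$, and let $s\in M_\Psi$. By (2.6), the set $A:=\{y\in K:y_i\ge s\}$ is forward invariant. For each $N\ge1$, some $y\in A$ satisfies $(\Phi^N(y))_i=s$. Otherwise (P) would give $A=K$, and $K=\Phi^N(K)$ would have no point with $i$-th coordinate $s$.

Taking $N=1$ and using (2.6), we get $\Delta=0$. Since $h_-$ is increasing, the point $y$ found for $N$ satisfies $(\Phi^t(y))_i=s$ for $0\le t\le N$. By compactness, some points of $K$ satisfy this for all $t\ge0$. They form a closed forward invariant set, which contains an equilibrium by Corollary 3.2. The symmetric argument with (2.7) excludes $\Delta<0$ and treats $s\in M_G$.

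At these equilibria $F_i=q_i$, and (2.5) shows that the common value is $\mu$. By Lemma 2.7, all port flows of cell $i$ are minimal.

*Step 2: If a varying port $b$ has the same flow at two equilibria $z,z'$ and is tight at $z$, then it is tight at $z'$.*

Suppose not. Delete the edge $b$ from the forest. Define $z''$ to equal $z$ on the component containing the cell of $b$, and $z'$ elsewhere.

At the junction of $b$, the offers are those of $z'$, except that $c_b$ is lowered to $\varphi_b(z')$. The flows of $z'$ remain feasible there and keep their bottlenecks. By Lemma 2.2 they are unchanged; this is the invariance principle of [14]. Every other junction sees only offers from $z$ or only offers from $z'$. Thus each cell has the state and the flows that it had in one of the two equilibria, and $z''$ is an equilibrium.

At $z''$, the port $b$ is a new bottleneck. It is a bottleneck of itself if it is an approach, and of a user of highest level if it is an entrance. This contradicts (N).

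In Steps 3–5 we suppose that some approach is varying, and we take $C$ from Theorem 2.6.

*Step 3: For $i\in C$, the sets $M_G$ and $M_\Psi$ coincide.*

Take $s_1\in M_G$ and $s_0\in M_\Psi$, with equilibria $z^1,z^0$ from Step 1. If the entrance is varying, it is tight at $z^1$. By Step 2 it is tight at $z^0$, so $s_0\in M_G$. If the entrance is not varying, then $M_G=X$ and again $s_0\in M_G$.

If $e\in E_i$ is varying, then $\psi$ is increasing, so $s_0$ minimizes $f_i$ on $X$. By Lemma 2.5, $e$ is tight at $z^0$, and by Step 2 it is tight at $z^1$. Lemma 2.7 now gives $\Psi(s_1)=q_i(z^1)=\mu$, so $s_1\in M_\Psi$.

Call the common set $M_i$. For $y\in K$ and every varying port $b$ of $i$, Lemma 2.5 and (2.5) give

$$c_b(y)=\min\varphi_b\iff y_i\in M_i,\qquad\qquad y_i\in M_i\ \Rightarrow\ \Phi_i(y)=y_i. \tag{3.3}$$

*Step 4: For $i\in C$ and $s\in M_i$, there is $\varepsilon>0$ such that*

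$$\Phi_i(y)=y_i+G(y_i)-\Psi(y_i)\quad\text{for all }y\in K\text{ with }|y_i-s|<\varepsilon. \tag{3.4}$$

Otherwise there are points $y^k\to y$ in $K$, with $y_i=s$, and a varying port $b$ of $i$ that is tight at no $y^k$. The port $b$ is critical for some approach $e$. By (3.3) and Lemma 2.5, $e$ has level $\lambda_J$ at $y$.

Along a subsequence, $e$ has a fixed bottleneck $b'\ne b$ at $y^k$, and hence also at $y$. So $b'$ is critical for $e$, and its cell $i'$ belongs to $C$ by Theorem 2.6(ii). Lemma 2.5 and (3.3) give $y_{i'}\in M_{i'}$.

By (3.3), the points of $K$ that agree with $y$ in coordinates $i$ and $i'$ form a closed forward invariant set. This set contains an equilibrium. By Lemma 2.5, both $b$ and $b'$ are bottlenecks of $e$ there, contrary to (N).

*Step 5: No approach is varying.*

Fix $i\in C$ and $s\in M_i$. The set $X$ is not a single point, since $i$ has a critical port. Suppose that $X$ has a point above $s$; the other case is symmetric. The function $G-\Psi$ is semi-algebraic. After reducing $\varepsilon$, it is therefore negative, positive or identically zero on $(s,s+\varepsilon)$.

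If it is negative, put $A:=\{y\in K:y_i\le s+\delta\}$ with $\delta>0$ small. By (2.7) and (3.4), $\Phi$ maps $A$ into its relative interior. Since $A$ is non-empty and $A\neq K$, this contradicts (P).

If it is positive, put $A:=\{y\in K:y_i\ge s+\delta\}$. Choose $0<\delta<h_-(s+\varepsilon)-h_-(s)$ small enough that $A$ is non-empty. By (2.6) and (3.4), $\Phi$ again maps $A$ into its relative interior, contrary to (P).

If it is zero, then by (3.4) and Corollary 3.2 every value in $X\cap(s,s+\varepsilon)$ is the $i$-th coordinate of an equilibrium. By (N), we can reduce $\varepsilon$ so that this intersection is empty. The argument for the positive case then applies.

*Step 6: Conclusion.*

All approach flows are constant on $K$. Every cell is therefore decisive, with $M_G=X$, and on $K$ the value $\Phi_i(y)$ depends only on $y_i$. By Step 1, $\Phi_i(y)=y_i$. Thus $K$ consists of equilibria and is finite. By (P), it is a single point. ◁

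The next result shows that (N) is generic.

**Proposition 3.4:** *Assume (H1) and (H2), and let all $f_i,g_i$ be semi-algebraic, with $f_i>0$ on $(0,a_i]$ and $g_i>0$ on $[0,a_i)$. Suppose that every entrance has a user and that every external approach has $v_e>0$. Multiply each $f_i$, each $g_i$ and each non-zero $v_e$ by its own factor in $(0,1)$. For all vectors of factors outside a nowhere dense set of measure zero, the resulting network satisfies the hypotheses of Theorem 3.3. Hence all of its solutions converge.*

**Proof:** Scaling makes both monotonicity conditions in (H1) strict, so only (N) needs proof. Let $N$ be the number of factors.

An approach has positive flow if its own offer and those of the entrances that it uses are positive. It follows that every equilibrium $z$ is interior to $S$. Indeed, the last cell with $z_i=a_i$ would have $q_i>0=F_i$. Once this is excluded, the first cell with $z_i=0$ would have $F_i>0=q_i$.

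Let $\xi\in(0,+\infty)^N$ list the scaled values of $f_i(z_i)$, $g_i(z_i)$ and the non-zero $v_e$. All $F_i$ and $q_i$ are positive semi-algebraic functions of $\xi$. Let $Z$ be the set of $\xi$ with $F_i=q_i$ for all $i$. Let $W$ be the set of $\xi$ at which some approach has two bottlenecks.

We first show that $\dim W\le N-1$. The offers at a junction are linearly independent linear forms in $\xi$, since by (H2) they involve disjoint sets of coordinates. Fix a partition of its approaches into $r$ classes, according to their distinct levels. The flows are then linear functions of these $r$ levels. Each bottleneck serves only one level, so a double bottleneck makes at least $r+1$ offers equal to their flows. These offers satisfy a non-trivial linear relation, taken from a fixed finite list.

Next, split each cell of the graph into two vertices joined by a new edge, one carrying its entrance and the other its approaches. Deleting the $n$ new edges divides the forest into *blocks*. Assign each supply to its entrance vertex, each demand to its approach vertex, and each $v_e$ to its junction. Each $F_i$ and each $q_i$ depends on the coordinates of one block only. Multiplying these coordinates by a positive number multiplies the flows by that number and preserves bottlenecks.

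Fix one block in each connected component, and rescale the other $n$ blocks. This defines a semi-algebraic map

$$Z\times(0,+\infty)^n\to(0,+\infty)^N.$$

It is injective, because the ratios $F_i/q_i$ at the image determine the $n$ multipliers. It maps $(Z\cap W)\times(0,+\infty)^n$ into $W$. Hence $\dim Z\le N-n$ and $\dim(Z\cap W)\le N-n-1$.

The pair $(\xi,z)$ determines the factors. Thus the pairs (factors, equilibrium) form a semi-algebraic set of dimension at most $N$. Those with a double bottleneck form a set of dimension at most $N-1$. Project both sets onto the factors. By Hardt's triviality theorem [2, Section 9.3], outside a semi-algebraic set of dimension less than $N$ the first projection has finite fibers and the second has empty fibers. This is (N). ◁

**Example 3.5:** Assumption (H2) cannot be dropped from Theorem 3.1. The following is a discrete version of the mechanism in [8]. Take three cells with $a_i=10$, $g_i(s)=10-s$, $f_1(s)=f_2(s)=s/2$ and $f_3(s)=\min(s/2,3)$. An external approach with inflow 10 turns into cells 1 and 2 with rates $1/3$ and $2/3$. These cells merge into cell 3 with priorities 1 and 4. Near the equilibrium $(9,4,7)$, the plane $x_3=7$ is invariant, and on it

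$$x_1^+=7+x_2/2,\qquad x_2^+=x_2/2+2(10-x_1).$$

The linear part has determinant 1 and trace $1/2$, so it is conjugate to a non-trivial rotation. All nearby solutions in this plane are recurrent.

The strictness in (H1) is also needed. A single cell with $f(s)=s$, $g(s)=a-s$ and inflow $v\ge a$ obeys $x^+=a-x$. ◁

## 4. Global Exponential Stability Results for Tree Networks

We now assume that there is an uncongested equilibrium.

**(H3)** *There is an equilibrium $x^*$, interior to $S$, at which all approaches are tight and no entrance is tight. With $f_i^*:=f_i(x_i^*)$, there is $\ell>0$ such that $(f_i(s)-f_i^*)/(s-x_i^*)\ge\ell$ for all $i$ and all $s\ne x_i^*$ sufficiently close to $x_i^*$.*

In particular, $F_i(x^*)=q_i(x^*)=f_i^*<g_i(x_i^*)$.

**Theorem 4.1:** *Under (H1), (H2) and (H3), the following statements are equivalent.*

*(a) The point $x^*$ is GES for (2.3).*

*(b) The point $x^*$ is the only equilibrium of (2.3).*

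*(c) For each $i$, the only solution $s\in[0,a_i]$ of*

$$f_i(s)=\min\big(f_i^*,g_i(s)\big) \tag{4.1}$$

*is $s=x_i^*$.*

Equation (4.1) describes the equilibria of an isolated cell with inflow $f_i^*$ and a free exit. The priorities do not enter it. The proof applies the minimum principle to finite sets.

**Lemma 4.2:** *Let $K\subseteq S$ be a finite set that contains $x^*$ and on which some approach is varying. Suppose that for all $z\in K$ and all $i$,*

$$F_i(z)=q_i(z)\qquad\text{or}\qquad f_i(z_i)=g_i(z_i)<f_i^*. \tag{4.2}$$

*Then there are a cell $k$ and a value $s\ne x_k^*$ with*

$$f_k(s)=g_k(s)=\min_KF_k=\min_Kq_k\le f_k^*. \tag{4.3}$$

**Proof:** Let $k$ be the largest index in the set $C$ of Theorem 2.6. We claim that

$$q_k(z)\le G(z_k),\qquad F_k(z)\le\Psi(z_k)\qquad\text{for all }z\in K. \tag{4.4}$$

Under the first alternative in (4.2), this follows from (2.5). Under the second, every port of $k$ carries less flow at $z$ than at $x^*$. All ports are then varying, so $G=g_k$ and $\Psi=f_k$, and (4.4) again follows from (2.5). Together, (2.5) and (4.4) give

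$$\mu:=\mu_G=\mu_\Psi=\min_KF_k=\min_Kq_k\le f_k^*.$$

Take $z\in K$ with $s:=z_k\in M_G$. By (4.4), $q_k(z)=\mu$, so all approaches in $E_k$ carry their minimal flows at $z$. If the entrance of $k$ were not varying, this would hold at every point of $K$, and $k$ would have no varying port. Hence $G=g_k$ and $g_k(s)=\mu$. In particular, $s\ne x_k^*$.

Each varying $e\in E_k$ is critical, so it has level $\lambda_J$ at $z$. If an entrance $j$ were a bottleneck of $e$ at $z$, it would be critical. We would then have $j\in C$ and $j>k$, which is impossible. So $e$ is tight at $z$, and Lemma 2.7 gives $\psi(f_k(s))=\mu$.

Approaches that are not varying carry their flows at $x^*$. Therefore $\psi(r)=r$ for $r\le f_k^*$. Suppose that $f_k(s)>f_k^*$. Then $\psi(f_k(s))=\psi(f_k^*)=\mu$, and concavity gives $\psi\le\mu$ on $\Re_+$. By (4.4), $F_k$ would be constant on $K$, a contradiction. Hence $f_k(s)\le f_k^*$, and so $f_k(s)=\mu$. ◁

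**Proof of Theorem 4.1:** The implication (a)⇒(b) is immediate.

(b)⇒(a). Near $x^*$, all approaches are tight. By (H1) and (H3), the functions $V_i(x):=|x_i-x_i^*|$ used in [11] satisfy there

$$V_i(\Phi(x))\le(1-\ell)V_i(x)+\sum_{k<i}V_k(x).$$

For small $\eta>0$, the function $V:=\sum_i\eta^iV_i$ therefore contracts by a fixed factor less than 1 on a small open sublevel set $U$.

By Corollary 3.2 and (b), every $\omega$-limit set contains $x^*$. Hence every solution enters $U$. The sets $\Phi^{-t}(U)$ form an increasing open cover of the compact set $S$, so all solutions enter $U$ by a common time. Since $|x(0)-x^*|$ is bounded away from zero outside $U$, GES follows.

(c)⇒(b). Let $z\ne x^*$ be an equilibrium, and take $K=\{x^*,z\}$. If an approach were varying, Lemma 4.2 would contradict (c). Hence all approach flows agree at $z$ and $x^*$.

Let $i$ be the largest index with $z_i\ne x_i^*$. No entrance of a later cell is tight at $z$, so all approaches in $E_i$ are tight. Thus $f_i(z_i)=q_i(z)=F_i(z)=f_i^*\le g_i(z_i)$, contrary to (c).

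(b)⇒(c). Suppose first that $f_i(s)=f_i^*\le g_i(s)$ for some $i$ and some $s\ne x_i^*$. Replacing $x_i^*$ by $s$ changes no flow and gives a second equilibrium. So no such $s$ exists.

If (c) fails, the set $B$ of cells for which $f_i(s)=g_i(s)<f_i^*$ has a solution is therefore non-empty. For $i\in B$, let $s_i$ minimize $f_i$ on the compact set $\{s:f_i(s)=g_i(s)\}$. Apply Brouwer's theorem, used for stationary traffic states in [9], to the map $\Phi$ with its $i$-th component replaced by the constant $s_i$. This gives a point $z^i$ with $z^i_i=s_i$ and $F_j(z^i)=q_j(z^i)$ for all $j\ne i$.

The set $K:=\{x^*\}\cup\{z^i:i\in B\}$ satisfies (4.2). It has a varying approach, because $F_i(z^i)<f_i^*$. Take $k$ and $s$ from Lemma 4.2, and let $\mu:=f_k(s)$. The case $\mu=f_k^*$ was excluded above. Hence $k\in B$ and $f_k(s_k)=g_k(s_k)\le\mu$. Consequently

$$\mu\le F_k(z^k)\le g_k(s_k)\le\mu,\qquad \mu\le q_k(z^k)\le f_k(s_k)\le\mu.$$

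So $z^k$ is an equilibrium different from $x^*$, contrary to (b). ◁

For the usual shapes of demand and supply, the test is one inequality per cell.

**Corollary 4.3:** *Assume (H1), (H2) and (H3). Suppose that each $g_i$ is non-increasing, and that each $f_i$ is increasing on $[0,\delta_i]$ and non-increasing on $[\delta_i,a_i]$ for some $\delta_i>x_i^*$. Then $x^*$ is GES if and only if*

$$f_i^*<R_i:=\min\{g_i(s):s\in[0,a_i],\ f_i(s)\le g_i(s)\}\quad\text{for all }i. \tag{4.5}$$

**Proof:** For $s<x_i^*$ we have $f_i(s)<f_i^*<g_i(s)$. By continuity and (H3), condition (c) therefore says that $f_i(s)>\min(f_i^*,g_i(s))$ for all $s>x_i^*$. Let $\hat s>x_i^*$ be the first point with $g_i(\hat s)=f_i^*$. Inequality (4.5) says that $f_i>g_i$ on $[\hat s,a_i]$. By the shape of $f_i$, this also implies $f_i>f_i^*$ on $(x_i^*,\hat s]$. ◁

**Example 4.4:** Example 4.5 of [11] is a five-cell freeway with $f_i^*=1$ and $g_i(s)=10-s$. The demands are linear on $[0,5]$. On $[5,10]$ they are $f_i(s)=3-0.1s$ for $i\le4$ and $f_5(s)=2-p(s-5)$, where $p\in[0,0.4)$. We obtain

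$$R_1=\dots=R_4=\frac{20}{9},\qquad R_5=\frac{2-5p}{1-p}.$$

Hence $x^*$ is GES if and only if $p<1/4$. This is the threshold indicated by the computations in [11]. ◁

**Example 4.5:** In the general model of [11], roads that merge share the supply in proportion to their current demands. With that rule, the conclusions of Theorems 3.1 and 4.1 can fail on a tree.

Consider two branches $1\to2\to5$ and $3\to4\to5$, with inflow 105 into each of cells 1 and 3, no ramps, and a free exit from cell 5. Let $a_i=633$, $g_i(s)=633-s$ and $f_5(s)=s/2$. The other demands are piecewise linear functions of the free space $w=633-s$, with the following nodes $(w,f)$:

$$f_1=f_3:\quad(0,5),\ (77,82),\ (82,83),\ (83,220),\ (633,0);$$

$$f_2=f_4:\quad(0,1),\ (54,55),\ (55,57),\ (57,108),\ (157,108),\ (159,314),\ (633,0).$$

These data satisfy the hypotheses of Corollary 4.3 and condition (4.5), with $f^*=(105,105,105,105,210)$. With a priority merge, $x^*$ is therefore GES.

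With the proportional merge, $x^*$ is still the only equilibrium. At any equilibrium $z$ we have $F_i=q_i\le f_i^*$. If cell $i$ sends its full demand, then $f_i(z_i)\le\min(f_i^*,g_i(z_i))$, so $z_i\le x_i^*$. Its supply then exceeds its inflow, so all traffic that attempts to enter it is admitted. Starting from cell 5 and moving upstream, we obtain $z=x^*$.

Nevertheless, there is a solution of period 12. The table gives the first branch, with $w_i=633-x_i$. The second branch follows the same table shifted by six steps.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $w_1$ | 223 | 226 | 175 | 125 | 77 | 82 | 83 | 159 | 211 | 214 | 217 | 220 |
| $q_1$ | 108 | 54 | 55 | 57 | 82 | 83 | 159 | 157 | 108 | 108 | 108 | 108 |
| $w_2$ | 108 | 54 | 55 | 57 | 108 | 134 | 159 | 157 | 108 | 108 | 108 | 108 |
| $q_2$ | 54 | 55 | 57 | 108 | 108 | 108 | 157 | 108 | 108 | 108 | 108 | 108 |
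| $x_5$ | 422 | 422 | 374 | 352 | 392 | 412 | 422 | 422 | 374 | 352 | 392 | 412 |

The entries satisfy

$$q_1=\min(f_1,w_2),\quad w_1^+=w_1-\min(105,w_1)+q_1,\quad w_2^+=w_2-q_1+q_2,\quad x_5^+=x_5/2+q_2+q_4.$$

At $t=0$ and $t=6$, the two demands at the merge are 108 and 314, while the supply is 211. Exactly half of each demand is therefore admitted. At all other times, both demands are admitted in full. ◁

## 5. Concluding Remarks

On a tree with priority junctions and constant data satisfying (H1), capacity drop can create congested equilibria but no recurrent oscillation. Under (H3), it destroys global exponential stability exactly when one cell, fed in isolation with its nominal flow, has a second equilibrium.

Three questions are not settled here:

- whether all solutions converge without the additional hypotheses of Theorem 3.3, which exclude in particular the supply $a_i-s$ allowed in Theorems 3.1 and 4.1;
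- whether condition (c), imposed for each constant disturbance, gives robust stability under the time-varying disturbances of [11];
- which networks with cycles admit an exact cell-by-cell test.
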